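# Bounded Second-order Karush-Kuhn-Tucker Multipliers and Topological Stability of Degenerate Constraints in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector optimization with a lower semicontinuous variable ordering and $C^2$ data on a separable infinite-dimensional Hilbert space. There are finitely many criteria, and the constraint is $g(x)\in K$, with $K$ closed and convex in a Euclidean space. We call a Karush-Kuhn-Tucker multiplier second-order if the Hessian of its Lagrangian has nonnegative essential spectrum. At a local solution, these multipliers form a nonempty bounded set if and only if all $C^2$-nearby constraint systems are topologically stable near the solution. Their feasible sets are then locally homeomorphic to Hilbert space. For equations, the same condition holds if and only if every $C^2$ map with the 2-jet of $g$ becomes a linear projection after a local homeomorphic change of variables. This gives the exact second-order hypothesis for a topological implicit function theorem, and it allows the first derivative to vanish.

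## 1. Introduction

Let $X$ be a separable real Hilbert space of infinite dimension, and let $Y$ and $Z$ be Euclidean spaces. We study the problem

$$\mathrm{Min}_{\mathcal C(x)}F(x)\quad\text{such that}\quad g(x)\in K. \tag{P}$$

Here $F\colon X\to Y$ and $g\colon X\to Z$ are of class $C^2$, the set $K\subseteq Z$ is closed and convex, and the closed convex cones $\mathcal C(x)\subseteq Y$ form a variable ordering structure [6, 20]. Equations and generalized inequalities are included.

Two classical theorems explain the role of the Mangasarian-Fromovitz constraint qualification in finite-dimensional programming. Gauvin [7] showed that it holds at a minimizer exactly when the Karush-Kuhn-Tucker (KKT) multipliers form a nonempty bounded set. Guddat, Jongen and Rückmann [8] showed that it holds throughout a compact feasible set exactly when small perturbations preserve the homeomorphism type of that set. For equations, the qualification says that $g'$ is onto, and the implicit function theorem turns $g$ into a projection.

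With stability as one motive, Phan and Nguyen [14] sought a second-order version of Gauvin's theorem. For set-valued problems with variable orderings in Banach spaces, they characterized the boundedness of directional multiplier sets by second-order qualifications. For smooth data and the zero direction, those qualifications reduce to the first-order one of [21]. It remains to understand what stability is expressed by bounded second-order multipliers when the first-order qualification fails.

Much is known about such degenerate points. Rockafellar [15] used second-order multipliers to estimate marginal values. Agrachev and Sarychev [1] and Arutyunov [2] obtained Morse index conditions for openness and optimality. Implicit functions, square-root estimates and covering results appear in [3, 4] and recently in [9, 16]. The latter results produce solutions of perturbed systems, but they do not identify the solution sets or give a product structure. Example 4.5 shows that even infinite Morse indices do not give one. For a single functional, Palais [13] observed that nondegenerate critical points of infinite index do not change the homotopy type of sublevel sets. We know of no earlier necessary and sufficient second-order criterion for straightening a degenerate vector-valued map.

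We show that one condition governs multipliers, stability and straightening. It reads

$$g'(x_0)X+\operatorname{cone}W(g''(x_0))-\operatorname{cone}(K-g(x_0))=Z, \tag{1.1}$$

where $W$ is the essential numerical range. By Theorem 4.2, condition (1.1) is equivalent to the existence and boundedness of second-order multipliers, and also to local topological stability of all nearby systems. By Theorem 4.3, for equations it is the weakest condition on the 2-jet that makes $g$ a topological submersion. The topological assertions are the main contribution. For scalar objectives and polyhedral cones, the existence of the multipliers already follows from [2].

Unlike those of [14], our data are smooth and single-valued, and our multipliers do not depend on a direction. Section 2 contains the definitions and the topological results that we quote. Section 3 constructs the homeomorphisms. Section 4 proves the equivalences and gives examples.

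## 2. Preliminaries

Throughout, $z_0:=g(x_0)\in K$ and $m:=\dim Z\ge1$. We write $N(K,z)$ for the normal cone, $C^*$ for the positive dual of a cone $C$, and $t_+:=\max\{t,0\}$. Bounded symmetric bilinear forms are identified with self-adjoint operators.

Fix an open ball $X_0$ about $x_0$ on which $g$, $g'$ and $g''$ are bounded. Perturbations of $g$ are $C^2$ maps $h\colon X_0\to Z$. Nearness refers to the norm
$$\|h\|:=\sup_{x\in X_0}\big(\|h(x)\|+\|h'(x)\|+\|h''(x)\|\big).$$
We put $\Omega(h):=\{x\in X_0\mid h(x)\in K\}$.

We always assume that $\mathcal C$ is lower semicontinuous at $x_0$, that $\mathcal C(x_0)\ne Y$, and that some $c_0\in\operatorname{int}\mathcal C(x_0)$ has been fixed.

**Definition 2.1.** The point $x_0$ is a *local weak nondominated point* of (P) if $F(x_0)-F(x)\notin\operatorname{int}\mathcal C(x)$ for all feasible $x$ near $x_0$. It is a *local weak minimal point* if this holds with $\mathcal C(x_0)$ in place of $\mathcal C(x)$. A *local solution* is a point of either kind.

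Let $\mathcal M$ be the family of closed subspaces of $X$ of finite codimension. For a bounded symmetric form $a$, set
$$\mu(a):=\sup_{M\in\mathcal M}\ \inf\{a(e,e)\mid e\in M,\ \|e\|=1\}.$$
This function is continuous, positively homogeneous and superadditive. By the min-max principle, $\mu(a)$ is the bottom of the essential spectrum. The spectrum below it consists of isolated eigenvalues of finite multiplicity.

**Definition 2.2.** A *KKT multiplier* at $x_0$ is a pair $(c^*,d^*)\in\mathcal C(x_0)^*\times N(K,z_0)$ such that $\langle c^*,c_0\rangle=1$ and $L'(x_0)=0$, where $L:=\langle c^*,F\rangle+\langle d^*,g\rangle$. It is *second-order* if also $\mu(L''(x_0))\ge0$. The set of second-order KKT multipliers is denoted by $\Lambda$.

The condition $\mu\ge0$ is an abstract Legendre condition; see Example 4.4.

For a bounded symmetric bilinear map $A\colon X\times X\to Z$, the *essential numerical range* is
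$$W(A):=\bigcap_{M\in\mathcal M}\operatorname{cl}\{A(e,e)\mid e\in M,\ \|e\|=1\}.$$
The next lemma is known (compare [11]).

**Lemma 2.3.** *The set $W(A)$ is nonempty, compact and convex, and $\mu(\langle\lambda,A\rangle)=\min_{w\in W(A)}\langle\lambda,w\rangle$ for all $\lambda\in Z$.*

*Proof.* The sets being intersected are nonempty, compact and directed downward. This gives everything except convexity. Let $w,w'\in W(A)$ and $M\in\mathcal M$. Choose a unit vector $e\in M$ with $A(e,e)$ close to $w$. Then choose a unit vector $e'\in M$ with $\langle e,e'\rangle=0$, $A(e,e')=0$ and $A(e',e')$ close to $w'$. For $\theta\in[0,1]$, the unit vector $\sqrt\theta\,e+\sqrt{1-\theta}\,e'$ gives a value close to $\theta w+(1-\theta)w'$. $\square$

We introduce the following *Legendre qualification*.

> **(LQ)** There is no nonzero $\lambda\in N(K,z_0)$ with $g'(x_0)^*\lambda=0$ and $\mu(\langle\lambda,g''(x_0)\rangle)\ge0$.

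By Lemma 2.3, (LQ) says that the convex cone on the left of (1.1) has trivial dual. So it is equivalent to (1.1).

The qualification is open: it passes to every $h$ near $g$, at every $x\in\Omega(h)$ near $x_0$. Indeed, a limit of unit vectors violating it would violate it for $g$ at $x_0$. In a finite-dimensional space $X$ the requirement on $\mu$ would be void, and (LQ) would be the usual first-order qualification.

**Definition 2.4.** (i) A map $h$ is *topologically stable* at $x\in\Omega(h)$ if every neighborhood of $x$ contains an open neighborhood $U$ of $x$ such that $\Omega(h+z)\cap U$ is homeomorphic to $X$ for all sufficiently small $z\in Z$.

(ii) A map $h$ is a *topological submersion* at $x$ if there is a continuous map $\pi$ from an open neighborhood of $x$ to $X$ such that $(h,\pi)$ is a homeomorphism onto an open subset of $Z\times X$.

Property (ii) passes to nearby points and to the maps $h+z$. When $K$ is a point it implies (i): take for $U$ the preimage of a product of small balls.

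We use three results from topology.

**Proposition 2.5.**

(i) (Klee [10], Bessaga [5]) *The unit sphere of $H:=\ell_2$ is homeomorphic to $H$. There is a homeomorphism $H\to H\setminus\{0\}$ that is the identity outside the open unit ball.*

(ii) (Michael [12, Theorem 1.2]) *Let $S$ be a lower semicontinuous map from a finite-dimensional closed ball $T$ to the nonempty closed contractible subsets of a completely metrizable space $U$. Suppose that every neighborhood $V_1$ of a point of $U$ contains a neighborhood $V_2$ of that point such that, for all $t\in T$, the set $S(t)\cap V_2$ is empty or contractible within $S(t)\cap V_1$. Then every continuous selection of $S$ on the boundary of $T$ extends to a continuous selection on $T$.*

(iii) (Toruńczyk [18]) *Let $M$ be a nonempty, separable, completely metrizable and contractible retract of an open subset of a Hilbert space. Suppose that, for every open cover of $M$ and every sequence of continuous maps $f_n\colon[0,1]^{\mathbb N}\to M$, there are continuous maps $\tilde f_n\colon[0,1]^{\mathbb N}\to M$ with two properties:*

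- *corresponding values of $f_n$ and $\tilde f_n$ lie in a common member of the cover;*
- *the images of the $\tilde f_n$ are pairwise disjoint and form a locally finite family.*

*Then $M$ is homeomorphic to $\ell_2$.*

## 3. Normal forms of constraint maps

Let $\xi_1,\dots,\xi_m$ be an orthonormal basis of $Z$, and put $\xi_{m+i}:=-\xi_i$. We first reduce the constraint to a small perturbation of a diagonal quadratic map.

**Lemma 3.1.** *Assume (LQ). There are $k_1,\dots,k_{2m}\in\operatorname{cone}(K-z_0)$ with the following property. For every $\varepsilon>0$ there exist*

- *an orthogonal decomposition $X=E'\oplus E$, $E=E^1\oplus\dots\oplus E^{2m}$, with all summands infinite-dimensional,*
- *a polynomial homeomorphism $\Theta\colon E'\times E\to X$ with $\Theta(0,0)=x_0$,*

*such that, for each sufficiently small $\rho>0$, there is $\delta\in(0,\rho)$ for which*
$$h(\Theta(y,\rho u))=z_0+\rho^2\big(Q(u)+R_{h,y}(u)\big),\qquad Q(u):=\sum_{j}\|u^j\|^2(\xi_j+k_j), \tag{3.1}$$
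$$\|R_{h,y}(u)\|,\ \|R_{h,y}'(u)\|,\ \|R_{h,y}''(u)\|\le\varepsilon \tag{3.2}$$
*whenever $\|h-g\|<\delta$, $\|y\|<\delta$ and $\|u\|\le3$.*

*Proof.* Put $B:=g'(x_0)$ and $A:=g''(x_0)$, and fix $q\in W(A)$. Represent $\xi_j-q$ by (1.1) and use the convexity of $W(A)$. This gives
$$\xi_j+k_j=B\bar u_j+t_jq_j,\qquad \bar u_j\in X,\quad t_j\ge1,\quad q_j\in W(A),$$
with $k_j\in\operatorname{cone}(K-z_0)$.

Choose, one at a time, orthonormal vectors $e_n^j\in\ker B$ for $0\le j\le2m$ and $n\ge1$. We require that they be orthogonal to all $\bar u_i$ and that $A$ vanish on every pair of distinct chosen vectors. At each stage these are finitely many linear conditions. Hence we can also arrange that
$$\|A(e_n^j,e_n^j)-q_j\|\le\varepsilon/(40t_j)\qquad(j\ge1).$$

For $j\ge1$ let $E^j$ be the closed span of the $e_n^j$. Then $E':=E^\perp$ contains the vectors $e_n^0$ and $\bar u_j$. Therefore
$$\Theta(y,u):=x_0+y+\sum_j\big(\sqrt{2t_j}\,u^j+\|u^j\|^2\bar u_j\big)$$
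is a homeomorphism. At $u=0$, the map $u\mapsto g(\Theta(0,u))$ has zero derivative, and its second derivative is
$$(u,v)\mapsto2\sum_j\big(t_jA(u^j,v^j)+\langle u^j,v^j\rangle B\bar u_j\big).$$
This differs from $Q''$ by at most $\varepsilon/20$.

Define $R_{h,y}$ by (3.1). For small $\rho$ and $\delta$, continuity of $g''$ at $x_0$ gives $\|R_{h,y}''(u)\|\le\varepsilon/10$ for $\|u\|\le3$. With $\rho$ fixed, decrease $\delta$ until $\|R_{h,y}(0)\|$ and $\|R_{h,y}'(0)\|$ are at most $\varepsilon/10$. Integration gives (3.2). $\square$

For equations, all $k_j$ vanish. Up to the end of Corollary 3.4 we therefore take
$$Q(u)=\sum_{i=1}^m\big(\|u^i\|^2-\|u^{m+i}\|^2\big)\xi_i,\qquad\kappa:=9\sqrt m.$$

**Lemma 3.2.** *There are homeomorphisms $\Phi_w$ of $E$, $w\in Z$, such that $\Phi_w(u)$ and $\Phi_w^{-1}(u)$ are continuous in $(w,u)$, and*
$$\|Q(\Phi_wu)-Q(u)-w\|\le\tfrac12\|w\|,\qquad\|\Phi_wu-u\|^2\le\kappa\|w\|.$$

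*Proof.* First let $m=1$, so that $E=H\times H$ and $Q(a,b)=\|a\|^2-\|b\|^2$. By Proposition 2.5(i), there is a homeomorphism $H\to H\setminus\{0\}$ that fixes all points of norm at least $1/4$. Applying it to both factors gives $\beta\colon E\to(H\setminus\{0\})^2$. Both $\beta$ and $\beta^{-1}$ move points by at most $1$ and change $Q$ by at most $1/8$.

The map $(s,t)\mapsto(s-t,st)$ is a homeomorphism of $(0,\infty)^2$ onto $\mathbb R\times(0,\infty)$. Hence there is a homeomorphism $\tau$ of $(H\setminus\{0\})^2$ that raises $Q$ by $1$ and preserves $a/\|a\|$, $b/\|b\|$ and $\|a\|\|b\|$. It increases $\|a\|^2$ and decreases $\|b\|^2$ by amounts with sum $1$, so it moves points by at most $1$.

Thus $\Phi:=\beta^{-1}\tau\beta$ moves points by at most $3$, and $|Q\circ\Phi-Q-1|\le1/4$. Put $\Phi_0:=\mathrm{id}$ and
$$\Phi_w(u):=\sqrt{|w|}\,\Phi^{\operatorname{sgn}w}\big(u/\sqrt{|w|}\big)\qquad(w\ne0).$$
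The estimates follow, and $\Phi_w^{-1}=\Phi_{-w}$. The displacement bound gives continuity at $w=0$. For general $m$, apply this construction to each component. $\square$

The next proposition is the central construction. It is a topological Morse lemma for vector-valued maps, with no assumption on the critical set of $Q+R_p$. We split $E$ into infinitely many blocks and pass the error made in each block to the next one. Recursions through infinitely many coordinates are a familiar device of infinite-dimensional topology; see [17]. The difficulty here is that the successive errors need not be summable, and Step 1 of the proof overcomes it. No bundle recognition theorem, such as that of [19], is used.

**Proposition 3.3.** *Let $P$ be a metric space. Let $R_p\colon E\to Z$, $p\in P$, be differentiable maps such that $R_p(u)$ and $R_p'(u)$ are continuous in $(p,u)$. Suppose that every $R_p'$ is Lipschitz with constant $\varepsilon:=1/(16\kappa)$. Then there is a homeomorphism $(p,u)\mapsto(p,T_pu)$ of $P\times E$ such that*
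$$Q(T_pu)=Q(u)+R_p(u).$$

*Proof.* Split every $E^j$ into orthogonal infinite-dimensional subspaces $E_n^j$, $n\ge1$, and put $E_n:=\bigoplus_jE_n^j$. Then $Q(u)=\sum_nQ(u_n)$, and Lemma 3.2 applies to each $E_n$.

We work at first with an arbitrary sequence $u=(u_n)\in\prod_nE_n$. Write $u_{\le n}:=u_1+\dots+u_n$, $u_{\le0}:=0$ and $E_{>n}:=\bigoplus_{i>n}E_i$. The index $p$ is omitted.

*Step 1. An approximation of $R$ with summable increments.* Set
$$b_n:=\frac1{2\varepsilon}\big\|R'(u_{\le n})|_{E_{>n}}\big\|^2.$$
Taylor's formula and Young's inequality give
$$\|R(u_{\le n}+v)-R(u_{\le n})\|\le b_n+\varepsilon\|v\|^2\qquad(v\in E_{>n}). \tag{3.3}$$

Fix a continuous function $\vartheta\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Start with $\sigma_0:=R(0)$ and $a_0:=b_0$. For $n\ge1$ define
$$c_n:=a_{n-1}+\varepsilon\|u_n\|^2,\qquad\theta_n:=\vartheta(b_n/c_n),$$
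$$\sigma_n:=(1-\theta_n)\sigma_{n-1}+\theta_nR(u_{\le n}),\qquad a_n:=(1-\theta_n)c_n+\theta_nb_n,$$
where $\theta_n:=0$ if $c_n=0$. We claim that
$$\|R(u_{\le n}+v)-\sigma_n\|\le a_n+\varepsilon\|v\|^2\qquad(v\in E_{>n}). \tag{3.4}$$
For $n=0$ this is (3.3). If it holds for $n-1$, then the orthogonality of $u_n$ and $v$ gives
$$\|R(u_{\le n}+v)-\sigma_{n-1}\|\le c_n+\varepsilon\|v\|^2.$$
A convex combination of this inequality and (3.3) proves (3.4).

Take $v=0$ in the last display. Since $b_n\le c_n/2$ whenever $\theta_n>0$, we get
$$\|\sigma_n-\sigma_{n-1}\|\le\theta_nc_n\le2(c_n-a_n)=2\big(a_{n-1}-a_n+\varepsilon\|u_n\|^2\big). \tag{3.5}$$
In particular $0\le a_n\le c_n$. Either $\theta_n=1$ or $c_n\le4b_n$, and so
$$a_n\le4b_n. \tag{3.6}$$
Both $a_n$ and $\sigma_n$ are continuous functions of $(p,u_{\le n})$. At points where $c_n=0$, this follows from $a_n\le c_n$ and $\|\sigma_n-\sigma_{n-1}\|\le c_n$.

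*Step 2. The change of variables.* Put $d_0:=\sigma_0$, and define successively
$$t_n:=\Phi_{d_{n-1}}(u_n),\qquad d_n:=\sigma_n+Q(u_{\le n})-Q(t_{\le n}). \tag{3.7}$$
The vector $d_{n-1}$ is a continuous function of $(p,u_{\le n-1})$. By induction, $(p,u_{\le n})\mapsto(p,t_{\le n})$ is a homeomorphism for every $n$. Hence $T_p\colon u\mapsto t$ is a bijection of $\prod_nE_n$.

Lemma 3.2 gives $\|d_n\|\le\frac12\|d_{n-1}\|+\|\sigma_n-\sigma_{n-1}\|$. Put $V_n:=\|d_n\|+2a_n$. Then (3.5) yields
$$\tfrac12\|d_{n-1}\|\le V_{n-1}-V_n+2\varepsilon\|u_n\|^2. \tag{3.8}$$
Summing, and using Lemma 3.2 again, we obtain for $0\le N<M$
$$\sum_{n=N+1}^M\|t_n-u_n\|^2\le2\kappa V_N+\frac14\sum_{n=N+1}^M\|u_n\|^2.$$
Apply the triangle inequality to these finite sums and let $M\to\infty$. This gives
$$\|t_{>N}\|\le\sqrt{2\kappa V_N}+\tfrac32\|u_{>N}\|,\qquad\|u_{>N}\|\le2\sqrt{2\kappa V_N}+2\|t_{>N}\|. \tag{3.9}$$
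So $T_p$ maps $E$ onto $E$.

*Step 3. The identity and continuity.* Let $u\in E$. By (3.8), $\sum_n\|d_n\|<\infty$. Moreover $R'(u_{\le n})\to R'(u)$ in norm, and $R'(u)$ has finite rank. Hence $b_n\to0$, and (3.6) gives $a_n\to0$ and $V_n\to0$. By (3.4), $\sigma_n\to R(u)$. Passing to the limit in (3.7) gives $Q(t)=Q(u)+R(u)$.

Now let $(p^k,u^k)\to(p,u)$ in $P\times E$, and put $t^k:=T_{p^k}u^k$. For fixed $N$ we have $t^k_{\le N}\to t_{\le N}$ and $V_N^k\to V_N$. By (3.9),
$$\limsup_k\|t^k-t\|\le2\sqrt{2\kappa V_N}+3\|u_{>N}\|.$$
The right side tends to $0$ as $N\to\infty$, so $t^k\to t$.

Conversely, if $(p^k,t^k)\to(p,t)$, then $u^k_{\le N}\to u_{\le N}$ and $V_N^k\to V_N$. The second inequality in (3.9) gives $u^k\to u$ in the same way. $\square$

**Corollary 3.4.** *There is a continuous map $\pi_0\colon E\to H$ such that $(Q,\pi_0)\colon E\to Z\times H$ is a homeomorphism.*

*Proof.* Apply Proposition 3.3 with $P=Z$ and $R_w\equiv w$. Then $u\mapsto(Q(u),T_{Q(u)}^{-1}u)$ is a homeomorphism of $E$ onto $Z\times Q^{-1}(0)$.

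The set $Q^{-1}(0)$ is a product of $m$ copies of the cone $\{(a,b)\mid\|a\|=\|b\|\}$. Let $S$ be the unit sphere of $H$. By Proposition 2.5(i), there is a homeomorphism $\psi\colon S\times S\to S$. Its radial extension $(sa,sb)\mapsto s\psi(a,b)$, $s\ge0$, maps this cone homeomorphically onto $H$. $\square$

We now return to an arbitrary closed convex set $K$.

**Proposition 3.5.** *Assume (LQ). Every neighborhood of $x_0$ contains an open neighborhood $U$ of $x_0$ such that $\Omega(h)\cap U$ is homeomorphic to $X$ for all $h$ sufficiently near $g$.*

*Proof.* Apply Lemma 3.1 with $\varepsilon:=1/(10\sqrt m)$. Put
$$b:=1+\max_j\|\xi_j+k_j\|,\qquad K_\rho:=\rho^{-2}(K-z_0).$$
Take $\rho$ so small that $(b/\varepsilon)k_j\in K_\rho$ for all $j$, and let
$$D:=\{(y,u)\mid\|y\|<\delta,\ \|u\|<1\},\qquad U:=\{\Theta(y,\rho u)\mid(y,u)\in D\}.$$
The neighborhood $U$ shrinks to $x_0$ as $\rho\to0$.

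Fix $h$ with $\|h-g\|<\delta$. Write $G_y:=Q+R_{h,y}$ and $\omega(y,u):=\operatorname{dist}(G_y(u),K_\rho)$. The function $\omega$ is Lipschitz on $D$. By (3.1), $\Omega(h)\cap U$ is homeomorphic to
$$M:=\{(y,u)\in D\mid\omega(y,u)=0\}.$$
This set is closed in $D$, so it is separable and completely metrizable. It lies in the open set
$$O:=\{(y,u)\in D\mid J(y,u)<1\},\qquad J(y,u):=\|u\|^2+4\sqrt m\,\omega(y,u).$$
We verify the remaining hypotheses of Proposition 2.5(iii).

*Step 1. A retraction.* Let $(y,u)\in O\setminus M$. Put $z:=G_y(u)$, and let $\hat z$ be the nearest point of $K_\rho$. Since $0\in K_\rho$, we have $\|\hat z\|\le\|z\|\le b$. Set $s_j:=\langle\hat z-z,\xi_j\rangle_+$ and $s:=\sum_js_j$. Then $0<s\le\sqrt m\,\omega<1/4$, and
$$z+\sum_js_j(\xi_j+k_j)=\hat z+\sum_js_jk_j.$$
By convexity, $(1-\varepsilon s/b)\hat z+\sum_js_jk_j\in K_\rho$. So the displayed point lies within $\varepsilon s$ of $K_\rho$.

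In each $E^j$, join consecutive vectors of an orthonormal basis by quarter circles. This gives a continuous path of unit vectors $e^j(\tau)$ that tends weakly to zero as $\tau\to\infty$. For $v:=\sum_j\sqrt{s_j}\,e^j(\tau)$ we have
$$\|v\|^2=s,\qquad Q(v)=\sum_js_j(\xi_j+k_j).$$
For all sufficiently large $\tau$, locally uniformly on $O\setminus M$, we also have
$$\|G_y'(u)v\|\le\omega/4,\qquad|\langle u,v\rangle|\le s/2.$$
A partition of unity gives a continuous function $\tau(y,u)$ for which both inequalities hold. By Taylor's formula,
$$\omega(y,u+v)\le\varepsilon s+\frac\omega4+\frac{\varepsilon s}2\le\frac\omega2,\qquad\|u+v\|^2\le\|u\|^2+2\sqrt m\,\omega.$$
Thus the map $(y,u)\mapsto(y,u+v)$ does not increase $J$.

Extend this map by the identity on $M$. The result is a continuous self-map of $O$, because $\|v\|^2\le\sqrt m\,\omega$. Its iterates converge uniformly to a retraction $r\colon O\to M$. This retraction preserves $y$ and satisfies
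$$\|r(a)-a\|\le4m^{1/4}\sqrt{\omega(a)}\qquad(a\in O). \tag{3.10}$$

*Step 2. Contractibility.* Since $\omega(y,0)\le\varepsilon$, all points $(y,0)\in D$ lie in $O$. In particular $M\ne\emptyset$. If $(y,u)\in M$ and $\theta\in[0,1]$, then $\theta^2G_y(u)\in K_\rho$. Hence (3.2) gives
$$\omega(y,\theta u)\le\|R_{h,y}(\theta u)-\theta^2R_{h,y}(u)\|\le2\varepsilon(1-\theta^2).$$
It follows that $J(y,\theta u)\le\theta^2\|u\|^2+\frac45(1-\theta^2)<1$. So $M$ contracts within $O$, by shrinking first $u$ and then $y$. Composition with $r$ contracts $M$ within itself.

*Step 3. Approximation.* Let an open cover of $M$ and maps $f_n$ be given, and let $A_n$ be the compact image of $f_n$. By continuity of $r$ and a partition of unity, there is a continuous function $\alpha\colon M\to(0,1)$ with the following property. For all $a\in M$ and unit vectors $e\in E'$, the point $a+\alpha(a)e$ lies in $O$, and $a$ and $r(a+\alpha(a)e)$ lie in a common member of the cover.

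Choose orthonormal vectors $e_n\in E'$ such that
$$|\langle a,e_n\rangle|\le\tfrac14\min_{A_n}\alpha\qquad(a\in A_1\cup\dots\cup A_n).$$
Put $\psi_n(a):=r(a+\alpha(a)e_n)$ and $\tilde f_n:=\psi_n\circ f_n$. Since $r$ preserves the $E'$-component,
$$\langle\psi_n(a)-\psi_i(a'),e_n\rangle\ge\tfrac12\alpha(a)\qquad(i<n,\ a\in A_n,\ a'\in A_i). \tag{3.11}$$
Hence the images of the $\tilde f_n$ are pairwise disjoint.

Suppose that they are not locally finite. Then $\psi_{n_k}(a_k)\to a\in M$ for some $n_1<n_2<\cdots$ and $a_k\in A_{n_k}$. By (3.11), $\alpha(a_k)\to0$. Estimate (3.10) and the Lipschitz property of $\omega$ now give $a_k\to a$. This forces $\alpha(a)=0$, a contradiction. Proposition 2.5(iii) completes the proof. $\square$

## 4. Second-order KKT multipliers and stability

We begin with the obstruction behind the converse statements. A critical point is *nondegenerate of finite index* if its Hessian is invertible and has a finite-dimensional negative spectral subspace.

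**Lemma 4.1.** *Let $\bar x\in\Omega(h)$, and let $\lambda\in N(K,h(\bar x))$ be a unit vector. Suppose that $\bar x$ is a critical point of $\langle\lambda,h\rangle$ that is nondegenerate of finite index.*

(i) *Some problem with constraint $h(x)\in K$, finitely many affine criteria and the Pareto ordering has $\bar x$ as a local solution with no KKT multiplier.*

(ii) *There are pairs $(z,x)$ arbitrarily near $(0,\bar x)$ such that $x\in\Omega(h+z)$ and $h+z$ is not topologically stable at $x$.*

*Proof.* Put $\varphi(x):=\langle\lambda,h(x)-h(\bar x)\rangle$. Let $N$ be the negative spectral subspace of $\varphi''(\bar x)$, with orthogonal projection $P_N$. By Taylor's formula, there are $c>0$ and a ball $V$ about $\bar x$ such that, for $\bar x+u\in V$,
$$u\in N\ \Rightarrow\ \varphi(\bar x+u)\le-c\|u\|^2,\qquad\varphi(\bar x+u)\le0\ \Rightarrow\ \|P_Nu\|\ge c\|u\|. \tag{4.1}$$

(i) Choose finitely many $v_i\in N$ such that $\max_i\langle v_i,u\rangle\ge\|P_Nu\|$ for all $u$. Choose also a unit vector $\bar u\in N^\perp\cap\ker h'(\bar x)$, and put
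$$F_i(x):=\langle v_i-c\bar u,x-\bar x\rangle.$$
Feasible points satisfy $\varphi\le0$. Hence (4.1) gives $\max_iF_i\ge0$ on $\Omega(h)\cap V$, and $\bar x$ is a local solution. For every $d^*$ and every nonzero $c^*\ge0$, however, $L'(\bar x)\bar u=-c\sum_ic_i^*\ne0$.

(ii) Suppose the contrary. Then there are an open neighborhood $U\subseteq V$ of $\bar x$ and a closed ball $Z_0$ about $0\in Z$ with the following property. For each $z\in Z_0$, the set $S(z):=\Omega(h+z)\cap U$ is nonempty and contractible, and $h+z$ is topologically stable at all its points. In particular, $S$ is lower semicontinuous, with values closed in $U$.

We check the local hypothesis of Proposition 2.5(ii). Let $V_1\subseteq U$ be a neighborhood of a point $x$. The compact set $\{z\in Z_0\mid h(x)+z\in K\}$ has a finite open cover $\{Z_i\}$ with associated open neighborhoods $U_i\subseteq V_1$ of $x$, such that $S(z)\cap U_i$ is contractible for $z\in Z_i\cap Z_0$. A sufficiently small neighborhood $V_2\subseteq V_1$ of $x$ lies in every $U_i$. By compactness, we can also make it miss $S(z)$ for all $z\in Z_0\setminus\bigcup_iZ_i$. This $V_2$ has the required property.

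For small $\rho>0$, put $T:=\{v\in N\mid\|v\|\le\rho\}$ and
$$z(v):=h(\bar x)-h(\bar x+v)+\big(\varphi(\bar x+v)+c\rho^2\big)_+\lambda\in Z_0.$$
If $\|v\|=\rho$, the last term vanishes by (4.1), so $\bar x+v\in S(z(v))$. Proposition 2.5(ii) extends this to a continuous selection $x(v)\in S(z(v))$ on $T$. If $N=\{0\}$, simply choose a point of $S(z(0))$.

Since $\lambda$ is normal to $K$ at $h(\bar x)$,
$$0\ge\varphi(x(v))+\langle\lambda,z(v)\rangle\ge\varphi(x(v))+c\rho^2.$$
Thus $\varphi(x(v))<0$. By (4.1), the map $v\mapsto P_N(x(v)-\bar x)$ has no zero on $T$. This is impossible if $N=\{0\}$. Otherwise it contradicts Brouwer's theorem, because the map is the identity on the boundary of $T$. $\square$

We can now prove the main equivalence.

**Theorem 4.2.** *Let $x_0$ be a local solution of (P). Under the standing assumptions, the following assertions are equivalent.*

(a) *(LQ), or equivalently (1.1), holds.*

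(b) *The set $\Lambda$ of second-order KKT multipliers is nonempty and bounded.*

(c) *For all $h$ near $g$, every problem of the form (P) with constraint $h(x)\in K$, with any finite number of criteria and with local solution $x_0$, has a KKT multiplier at $x_0$.*

(d) *For all $(h,x)$ near $(g,x_0)$ with $x\in\Omega(h)$, the map $h$ is topologically stable at $x$.*

*When they hold, $x_0$ has arbitrarily small open neighborhoods $U$ such that $\Omega(h)\cap U$ is homeomorphic to $X$ for all $h$ sufficiently near $g$.*

*Proof.* (a) ⇒ (d), and the last assertion. Apply Proposition 3.5 and the openness of (LQ).

(a) ⇒ (b). Exhaust $\operatorname{int}\mathcal C(x_0)$ by increasing polytopes $D_i$ containing $c_0$, and put $C_i:=\operatorname{cone}D_i$. For fixed $i$, we have $D_i\subseteq\operatorname{int}\mathcal C(x)$ for all $x$ near $x_0$. To see this, enclose $D_i$ in the interior of a polytope contained in $\mathcal C(x_0)$, and approximate its vertices using lower semicontinuity.

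Consider the system
$$\big(F(x)-F(x_0),\,g(x)\big)\in(-C_i)\times K.$$
Suppose that it satisfies (LQ) at $x_0$. Apply Proposition 3.5 to its perturbations by $(sc_0,0)$ with small $s>0$. We obtain feasible points $x$ of (P), arbitrarily near $x_0$, such that
$$F(x_0)-F(x)\in sc_0+C_i\subseteq\operatorname{int}\mathcal C(x)\cap\operatorname{int}\mathcal C(x_0).$$
This contradicts the assumption that $x_0$ is a local solution.

Hence there are unit vectors $(c_i^*,d_i^*)\in C_i^*\times N(K,z_0)$ whose Lagrangians satisfy $L'(x_0)=0$ and $\mu(L''(x_0))\ge0$. A cluster point $(c^*,d^*)$ satisfies the same two conditions, and $c^*\in\mathcal C(x_0)^*$. By (LQ), $c^*\ne0$. Dividing by $\langle c^*,c_0\rangle>0$ gives a member of $\Lambda$.

The first components of members of $\Lambda$ are bounded, because $c_0$ is an interior point. If the second components were unbounded, dividing by their norms and passing to a limit would contradict (LQ).

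(b) ⇒ (a). Let $\lambda$ violate (LQ), and let $(c^*,d^*)\in\Lambda$. By superadditivity of $\mu$, we have $(c^*,d^*+t\lambda)\in\Lambda$ for all $t\ge0$. So $\Lambda$ is unbounded.

(a) ⇒ (c). Use the openness of (LQ) and the implication (a) ⇒ (b).

(c) ⇒ (a) and (d) ⇒ (a). Let a unit vector $\lambda$ violate (LQ). There are arbitrarily small $\eta>0$ such that $-\eta$ is not in the spectrum of $\langle\lambda,g''(x_0)\rangle$. For these $\eta$, the map
$$h(x):=g(x)+\tfrac\eta2\|x-x_0\|^2\lambda \tag{4.2}$$
satisfies the hypotheses of Lemma 4.1 at $x_0$. Hence both (c) and (d) fail. $\square$

For equations we obtain a change of variables in the whole space, depending continuously on the data.

**Theorem 4.3.** *Let $K=\{z_0\}$. Then (LQ) is equivalent to each of the following assertions.*

(e) *There are open neighborhoods $\mathcal U$ of $g$ and $U$ of $x_0$, and a continuous map $\pi\colon\mathcal U\times U\to X$, such that*
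$$(h,x)\mapsto\big(h,\,h(x),\,\pi(h,x)\big)$$
*is a homeomorphism onto an open subset of $\mathcal U\times Z\times X$.*

(f) *Every $h$ near $g$ is a topological submersion at $x_0$.*

(g) *Every $C^2$ map with the same value and first two derivatives as $g$ at $x_0$ is a topological submersion at $x_0$.*

*Proof.* Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$.

Assume (LQ), and apply Lemma 3.1. Extend $\chi(\|u\|^2)R_{h,y}(u)$ by zero to all of $E$. By (3.2), its second derivative is bounded by an absolute constant times $\varepsilon$. For small $\varepsilon$, Proposition 3.3 therefore applies to these maps, with parameter $p=(h,y)$. It gives
$$h(\Theta(y,\rho u))=z_0+\rho^2Q(T_{h,y}u)\qquad(\|u\|<1).$$
Define
$$\pi\big(h,\Theta(y,\rho u)\big):=\big(y,\pi_0(T_{h,y}u)\big)\in E'\times H\cong X.$$
By Corollary 3.4, this proves (e). Clearly (e) implies (f). Since (LQ) depends only on the 2-jet, it also implies (g).

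Conversely, let a unit vector $\lambda$ violate (LQ). Lemma 4.1(ii), applied with $K=\{h(\bar x)\}$, shows that $h$ cannot be a topological submersion at a point $\bar x$ where $\langle\lambda,h\rangle$ has a nondegenerate critical point of finite index. So the maps (4.2) violate (f).

It remains to disprove (g). Put $\varphi:=\langle\lambda,g\rangle$. If $\varphi''(x_0)$ is invertible, then its index is finite and $g$ itself violates (g). Otherwise, choose unit vectors $u_k$ with $\varphi''(x_0)u_k\to0$, and put $x_k:=x_0+4^{-k}u_k$. Then
$$\|\varphi'(x_k)\|=o(4^{-k}),\qquad\liminf_k\mu(\varphi''(x_k))\ge0.$$
Choose $\eta_k\to0$ such that $\varphi''(x_k)+\eta_kI$ is invertible with finite index. Summing over large $k$, set
$$h(x):=g(x)+\sum_k\chi\big(4^{2k+3}\|x-x_k\|^2\big)\Big(\tfrac{\eta_k}2\|x-x_k\|^2-\varphi'(x_k)(x-x_k)\Big)\lambda.$$
The $k$th term is supported in the closed ball of radius $4^{-k-1}$ about $x_k$, and these balls are disjoint. Its $i$th derivative is uniformly $o(4^{-k(2-i)})$ for $i=0,1,2$. Hence $h$ is $C^2$ and has the same 2-jet as $g$ at $x_0$.

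Each $x_k$ is a nondegenerate critical point of $\langle\lambda,h\rangle$ of finite index. So $h$ is not a topological submersion at $x_k$. Since $x_k\to x_0$, it is not one at $x_0$. $\square$

We end with two examples and some comments on the hypotheses.

**Example 4.4.** Let $X=L^2(0,1)$, $x_0=0$, and
$$g(x)=\int_0^1x(t)^2q(t)\,dt+r(x),$$
where $q\colon[0,1]\to Z$ is continuous and $r$ is any $C^2$ map with zero 2-jet at $0$. Then
$$g'(0)=0,\qquad\mu(\langle\lambda,g''(0)\rangle)=2\min_t\langle\lambda,q(t)\rangle.$$
For $K=-D$, where $D$ is a closed convex cone with nonempty interior, (LQ) says that $\operatorname{conv}q([0,1])$ meets $-\operatorname{int}D$. For $K=\{0\}$, it says that $0$ is an interior point of this convex hull.

Take $q(t)=(\cos2\pi t,\sin2\pi t)$, $K=\{0\}$, $F(x)=\|x\|^2$, $\mathcal C\equiv\mathbb R_+$ and $c_0=1$. Every pair $(1,d^*)$ is a KKT multiplier, whereas
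$$\Lambda=\{(1,d^*)\mid\|d^*\|\le1\}.$$
Although $g'(0)=0$, the map $g$ is a topological submersion at $0$ for every choice of $r$.

**Example 4.5.** On $\ell_2\times\ell_2$, let $g(a,b)=\sum_n(a_n^2-b_n^2)/n!$. Both $g''(0)$ and $-g''(0)$ have infinite Morse index. Nevertheless $g$ is not a topological submersion at $0$.

Suppose that it were. Then there would be a set $U$, lying between the balls of radii $\rho>0$ and $1$, such that $g^{-1}(s)\cap U$ is contractible for all small $s$. Take $s=\rho^2/(4\,N!)$ with $N$ so large that $1/(N+1)!<s$. The fiber $g^{-1}(s)\cap U$ contains the ellipsoid $\sum_{n\le N}a_n^2/n!=s$ in the first $N$ coordinates. The projection $(a,b)\mapsto(a_1,\dots,a_N)$ does not vanish on this fiber. So the ellipsoid cannot be contracted within it, a contradiction.

**Remark 4.6.** (i) Under the hypothesis of Theorem 4.3, a single local change of variables turns $g^{-1}(K')$ into $K'\times X$ for every set $K'\subseteq Z$, convex or not.

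(ii) For inequalities, (LQ) does not in general give homeomorphisms of the ambient space. The constraint $z-\|x\|^2\le0$ satisfies (LQ) at $x=0$ when $z=0$. Its feasible set is all of $X$ for $z\le0$ and omits a small ball for $z>0$.

(iii) The number of criteria must be finite. Take $X=Y=H\times H$, $F(x)=x$, $g(a,b)=\|a\|^2-\|b\|^2$ and $K=\{0\}$. Order $Y$ by the Bishop-Phelps cone $\{x\mid\langle x,(\bar a,0)\rangle\ge\frac34\|x\|\}$, where $\|\bar a\|=1$. Then (LQ) holds at $0$, and $0$ is a solution with no KKT multiplier.

**Perspectives.** For general convex $K$, we have not shown that the homeomorphisms in Proposition 3.5 can be chosen to depend continuously on $h$, as they can for equations. Our stability statements are also local, whereas the theorem of [8] concerns an entire compact feasible set. Finally, Step 3 of Proposition 3.3 uses the finite rank of the constraint derivative. Constraints with noncompact derivatives and values in a Banach space would need a further idea.
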